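# The Optimal Accuracy of Community Detection with Node Features on an Arbitrary Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many methods that combine a network with node features are model-free, but their optimal accuracy is known mainly under block models. In this paper we determine the minimax misclassification exponent for every fixed weighted network. The only link assumed between the network and the communities is a bound on the total weight of the edges between communities. The features may be high-dimensional, individually weak and mostly irrelevant, and their coefficients must be learned for each community. The exponent is given by a variational formula, which shows that on any network the hardest problem is a collection of independent two-point tests on disjoint sets of nodes. It is attained in polynomial time, and for Gaussian features without knowing how informative either the network or the features are.

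Community detection seeks a partition of a network into groups joined by few edges. Nodes often carry features as well, and a basic question is how much accuracy can be gained by using both. Zhang, Levina and Zhu [1] approached this question without a generative model. Their joint criterion learns a vector of feature coefficients for each community, and a tuning parameter sets the balance between the network and the features. Their consistency theorem, however, assumes a stochastic block model and lets this parameter diverge, so that the influence of the features vanishes in the limit. It leaves open how accurate a joint method can be on the network actually observed, what it costs to learn the coefficients, and how the two sources should be balanced.

Sharp answers are available in two settings. For networks drawn from a block model, optimal error exponents and recovery thresholds are known without features [2] and with them [3, 4, 5, 6]. With no network, the problem is that of clustering a mixture, and the effect of the dimension is well understood [7, 8, 9]. Much less is known for a fixed network. Fan and Guan [10] obtained minimax squared error rates for piecewise constant signals. For two communities and a scalar feature, Yu, Madrid Padilla and Rinaldo [11] bounded the number of misclassified nodes, up to a logarithm, by a resistance-weighted cut divided by the squared separation. Fichtenberger et al. [12] studied noisy labels on regular networks whose communities are expanders, and achieved an error close to the product of the errors of the two sources. Deterministic sufficient conditions for exact recovery are given in [13]. None of these results identifies the best misclassification rate on a general given network, and the general upper bounds can be loose by polynomial factors even on lattices.

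In this paper we find that rate, with the exact constant in the exponent. The network may be weighted, disconnected and arbitrarily heterogeneous, and it need not identify the communities by itself. The features need not do so either. Intuitively, a node is hard to classify when it lies in a small set that can be detached from the network cheaply. We show that this is the only obstruction, and we construct a polynomial time estimator whose errors are no more frequent than this obstruction requires.

## 1. The error functional

Let $A$ be a symmetric nonnegative adjacency matrix on $V=\{1,\dots,n\}$, and let $c\in\{1,\dots,K\}^n$ be the true labels, with $K\ge2$ fixed and known. Write $n_k$ for the size of community $k$, and
$$
\operatorname{cut}(c)=\sum_{i<i'}A_{ii'}\mathbf 1(c_i\ne c_{i'}),\qquad \partial B=\sum_{i\in B,\ i'\notin B}A_{ii'}\quad (B\subseteq V).
$$
Assortativity is expressed by the single requirement $\operatorname{cut}(c)\le\Phi$.

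Node $i$ has a feature vector $f_i=\mu_{c_i}+z_i\in\mathbb R^p$, where the means $\mu_k$ are unknown and $z_i$ is noise on the unit scale. With $\Delta_{kl}=\|\mu_k-\mu_l\|$, define the information per node as
$$
I(c,\mu)=\min_{k\ne l}\frac{\Delta_{kl}^4}{8\,(\Delta_{kl}^2+p/n_k+p/n_l)} . \tag{1.1}
$$
This quantity is familiar from mixture models [8, 9]. It is the Gaussian Chernoff information $\Delta_{kl}^2/8$, reduced to account for estimating the means.

For $q\in[0,1]$ and $x>0$, let
$$
\psi(q,x)=\min_{0\le t\le1}q^te^{-4t(1-t)x}=
\begin{cases}
q, & \log(1/q)\ge4x,\\[2pt]
\exp\left\{-\dfrac{(4x+\log(1/q))^2}{16x}\right\}, & \text{otherwise.}
\end{cases}
$$
This is the Chernoff bound for testing a Gaussian shift with Chernoff information $x$ at prior odds $q$. The same exponent governs variable selection under Hamming loss [14]. We define the *error functional* of the network by
$$
\delta(\Phi,I)=\max\left\{\frac1n\sum_B|B|\,\psi(q_B,I|B|)\ :\ \sum_Bq_B\,\partial B\le\Phi\right\}, \tag{1.2}
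$$
where the maximum is over families of disjoint nonempty sets $B\subseteq V$ and numbers $q_B\in[0,1]$.

To interpret (1.2), suppose that an adversary moves each set $B$ to another community with probability $q_B$. On average this adds at most $q_B\,\partial B$ to the cut. The features in $B$ carry information $I|B|$ about the move, and a wrong decision costs $|B|$ errors.

## 2. Estimation

The estimator has three steps. It uses the network to find reference sets, whose features will be averaged to classify a node. It then learns the feature coefficients, and finally assigns labels by a sequence of tests. It never computes (1.2). Its tuning parameters are $\Phi$ and $I$, and their choice from data is treated in Appendix A.1. Throughout, $\epsilon$ is a small constant fixed in the proofs.

### 2.1 Choosing reference sets from the network

For an integer $1\le m\le n$ and $h>0$, put $H_m=\sum_{s\le m}1/s$ and solve the linear program
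$$
\begin{aligned}
\text{maximize }\ &\sum_iy_i\\
\text{subject to }\ &0\le y_i\le1,\qquad 0\le W_{ii'}\le y_i/m,\qquad \sum_{i'}W_{ii'}=y_i,\\
&\sum_{i,i'}W_{ii'}\,\rho(i,i')\le\frac{20H_m}{h}\sum_{i<i'}A_{ii'}\,\rho(i,i')\quad\text{for all pseudometrics }\rho\text{ on }V.
\end{aligned}\tag{2.1}
$$
The last constraint applies in particular to $\rho(i,i')=\mathbf 1(c_i\ne c_{i'})$. Thus $W$ is a reweighted network that puts little weight across any small cut. The constraint can be checked by a linear program over pseudometrics bounded by one, so (2.1) is solvable in polynomial time. It is closely related to the dual of the spreading metric relaxations in [15].

Call node $i$ *served* if $y_i\ge1/2$. When $m=1$ the identity matrix is feasible, so all nodes are served. For a served node, draw a *reference set* of exactly $m$ nodes with inclusion probabilities $mW_{ii'}/y_i$, for example by systematic sampling.

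We solve (2.1) over a grid. Given an integer $1\le J\le\log_2(nI)$, let
$$
\Lambda=J\log2,\qquad m_r=1+r\lceil1/I\rceil,\qquad x_r=\min(Im_r,\Lambda),\qquad h_j=2^{J-j}\Phi/n .
$$
Here $j=1,\dots,J$ and $r=0,\dots,\bar r$, where $\bar r$ is the first index with $Im_r\ge\Lambda$. Let $u_{jr}$ be the fraction of nodes not served at $(m_r,h_j)$, and let $N_{ijr}$ be the reference set of a served node $i$. Define
$$
\tau_j(x)=\big(\sqrt x-\sqrt{j\log2}\big)_+,\qquad b_j(x)=\sqrt x+\tau_j(x).
$$
We say that $(\Phi,I,J)$ is *accepted* if
$$
u_{j,r+1}\le2e^4\,2^{-J}\exp\{b_j(x_r)^2\}\qquad\text{for all }j\text{ and all }r<\bar r. \tag{2.2}
$$
This always holds for $J=1$, and we use the largest accepted $J$. Finally, let $r(i,j)$ be the largest $r$ at which $i$ is served at level $j$, and put $N_{ij}=N_{i,j,r(i,j)}$.

### 2.2 Learning the feature coefficients

We first group the nodes into blocks. If $I\ge1/\epsilon$, each node is its own block. Otherwise let $r_0=\min(\lceil\epsilon^{-2}\rceil,\bar r)$, and draw a uniformly random set of $\lceil\epsilon nI\rceil$ landmarks. If $N_{i1r_0}$ is defined and contains landmarks, node $i$ picks one of them uniformly. Nodes that pick the same landmark form a block, and the nodes left over form one more block. We repeat this $J$ times and keep the repetition with the fewest nodes left over.

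For $N=\emptyset$ and for each $N=N_{ij}$, we fit coefficients using only the features in $U=V\setminus N$. Let $n'=|U|$. Let $G$ be the similarity matrix on $U$, with $G_{ii'}=\langle f_i,f_{i'}\rangle$ for $i\ne i'$ and zero diagonal, as in [5]. We center it as in [16]:
$$
S=G-g\mathbf 1^\top-\mathbf 1g^\top+2\operatorname{diag}(g),\qquad g=\frac{G\mathbf 1}{n'-2}-\frac{\mathbf 1^\top G\mathbf 1}{2(n'-1)(n'-2)}\mathbf 1 .
$$
Let $P$ be the orthogonal projection onto vectors in $\mathbb R^U$ that are constant on blocks, and let $\hat M$ be a best approximation of $PSP$ of rank at most $K$. Choose $K$ rows of $\hat M$ as centers, minimizing the sum of squared distances from the rows to their nearest centers. Assigning each row to its nearest center, with ties broken by the order of the centers, gives classes $\mathcal E_1,\dots,\mathcal E_K$. Set
$$
\beta_k=\frac1{|\mathcal E_k|}\sum_{i\in\mathcal E_k}f_i,\qquad s_k=\frac1{|\mathcal E_k|(|\mathcal E_k|-1)}\sum_{i,i'\in\mathcal E_k}G_{ii'} .
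$$
The classes of each fit are numbered to agree as well as possible with the fit for $N=\emptyset$. Leaving out the nodes to be tested and then aligning the fits follows [17].

### 2.3 Assigning labels with fixed coefficients

For a reference set $N$ with average feature vector $\bar f_N$, use the fit that omits $N$ to compute
$$
T_{kl}(N)=\sqrt{\frac{|N|}2}\ \frac{\langle\beta_k-\beta_l,\bar f_N\rangle-(s_k-s_l)/2}{\|\beta_k-\beta_l\|},
$$
taken to be zero if it is undefined. To classify node $i$, go through $j=1,\dots,J$ and stop at the first level at which some $k$ satisfies
$$
T_{kl}(N_{ij})>\tau_j(x_{r(i,j)})\qquad\text{for all }l\ne k. \tag{2.3}
$$
There is at most one such $k$, since $T_{kl}=-T_{lk}$. We set $\hat c_i=k$, or $\hat c_i=1$ if no level gives a decision.

Stopping at the first decisive neighborhood resembles the adaptive nearest neighbor rule of [18]. Here the thresholds are set so that the chance of remaining undecided roughly halves from one level to the next. This offsets the doubling of the bound on the number of misleading reference sets.

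## 3. Optimality

The network is treated as fixed. We assume the following conditions, with constants $\pi_0>0$ and $\kappa\ge1$.

1. The $z_i$ are independent, and $\mathbb E\exp\langle t,z_i\rangle\le\exp(\|t\|^2/2)$ for all $t\in\mathbb R^p$.
2. $n_k\ge\pi_0n$ for all $k$.
3. $\max_{k\ne l}\Delta_{kl}\le\kappa\min_{k\ne l}\Delta_{kl}$.

Condition 1 allows correlated features, suitably scaled categorical features, and unknown noise distributions that differ between nodes. Condition 2 rules out vanishing communities. Condition 3 is automatic when $K=2$. There is no restriction on $p$.

Let $\Theta(\Phi,I)$ be the set of labels, means and noise distributions that satisfy these conditions together with $\operatorname{cut}(c)\le\Phi$ and $I(c,\mu)\ge I$. The loss and the minimax risk are
$$
d(e,c)=\min_\sigma\frac1n\sum_i\mathbf 1(\sigma(e_i)\ne c_i),\qquad \mathcal R(\Phi,I)=\inf_e\sup_{\Theta(\Phi,I)}\mathbb E\,d(e,c),
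$$
where $\sigma$ ranges over permutations of $\{1,\dots,K\}$ and the infimum is over all estimators.

**Theorem 1 (Minimax rate on every network).** *For each $\eta\in(0,1)$ there are constants $\epsilon$ and $C$, depending only on $K,\pi_0,\kappa,\eta$, such that the following holds for every network with $n\ge C$, every $p$, every $\Phi>0$ and every $I\in[C/n,n]$.*

*(a) The polynomial time estimator of Section 2 satisfies*
$$
\sup_{\Theta(\Phi,I)}\mathbb E\,d(\hat c,c)\le C\log\Big(2+\frac1I\Big)\Big\{\delta(\Phi,I)+\frac1{nI}\Big\}^{1-\eta}. \tag{3.1}
$$

*(b) Suppose that some labeling has cut at most $\Phi/2$ and all communities of size at least $2\pi_0n$, and that $K=2$ or $\kappa\ge4K/\pi_0$. If $\delta(\Phi,I)\ge10\log(nI)/(nI)$, then*
$$
\mathcal R(\Phi,I)\ge C^{-1}\delta(\Phi,I)^{1+\eta}.
$$
*This bound holds even if the noise is known to be standard Gaussian.*

Consider any sequence of networks satisfying these assumptions, with $nI\to\infty$ and $\delta=\delta(\Phi,I)\to0$. If $\log\log(2+1/I)=o(\log(1/\delta))$, the theorem gives
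$$
\mathcal R(\Phi,I)=\delta(\Phi,I)^{1+o(1)}. \tag{3.2}
$$
The condition on $I$ holds whenever $I$ is bounded away from zero or $\delta$ is polynomially small in $n$.

The features enter (3.2) only through (1.1). In particular, irrelevant features do not change the exponent as long as $p=o(n\min\Delta_{kl}^2)$. The theorem also characterizes the networks on which features of fixed strength give consistency. Let $F_m(\Phi)$ be the largest number of nodes that can be left in components of size at most $m$ by deleting edges of total weight at most $\Phi$.

**Corollary 2.** *Fix $I>0$, and let $n\to\infty$ along networks and budgets $\Phi$ that satisfy the first sentence of Theorem 1(b). Then $\mathcal R(\Phi,I)\to0$ if and only if $F_m(\Phi)=o(n)$ for every fixed $m$. In that case consistency is attained in polynomial time.*

The criterion does not involve $I$. The proofs are given in Appendix A.2.

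## 4. Examples

We use the following consequences of the definition of $\psi$. It is nondecreasing and concave in $q$, nonincreasing in $x$, and
$$
qe^{-x}\le\psi(q,x)\le\min(q,e^{-x}),\qquad \psi(q,sx)\ge\psi(q,x)^s\quad(s\ge1). \tag{4.1}
$$

### 4.1 Empty networks and regular networks

With no edges, singletons with $q_B=1$ are optimal in (1.2), and $\delta=e^{-I}$. This agrees with the sharp results for high-dimensional mixtures [8, 9].

Now take an unweighted $D$-regular network and $\Phi=\theta nD$ with $\theta\le1/2$. Singletons with $q_B=\theta$ are feasible. Sets of size at most $D/2$ satisfy $\partial B\ge D|B|/2$, so concavity gives
$$
\psi(\theta,I)\le\delta\le2\psi(\theta,I)+e^{-ID/2}.
$$
At large degree there is therefore a transition. The exponent is $\log(1/\theta)$ as long as $I\le\frac14\log(1/\theta)$. Beyond that point it is $\{I+\frac14\log(1/\theta)\}^2/I$, which exceeds both $I$ and $\log(1/\theta)$.

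### 4.2 Lattices

Take a cubic lattice of fixed dimension $D$, with $I\le1$. Put $\omega=\Phi I^{-1/D}/n$, and suppose $1/(nI)\le\omega\le1/2$. Disjoint cubes of side $\lceil I^{-1/D}\rceil$ with $q_B=\omega/(2D)$ are feasible in (1.2). Conversely, sets with $I|B|>\log(1/\omega)$ contribute at most $\omega$, and the other sets satisfy the isoperimetric inequality $\partial B\ge|B|^{1-1/D}/C_D$ [19]. Hence
$$
\omega/C_D\le\delta\le C_D\,\omega\log^{1/D}(1/\omega).
$$
In the regime of (3.2), the minimax rate is $\omega^{1+o(1)}$. For a scalar feature, the general bounds in [10, 11] give $\Phi/(nI)$ up to logarithms, which exceeds $\omega$ by the factor $I^{-(1-1/D)}$.

### 4.3 The hypercube

The logarithmic factor in (3.1) cannot be replaced by a constant, for any estimator. Take the hypercube with $n=2^D$, and let $K=2$, $p=1$, $\Phi=n$ and $I=(\log D)/(8n)$. Choose the means so that (1.1) equals $I$ for balanced labels. The $D$ coordinate partitions have pairwise loss $1/2$ and pairwise Kullback–Leibler divergence at most $1+\frac14\log D$. By Fano's inequality, $\mathcal R$ stays bounded away from zero.

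On the other hand, $\partial B\ge|B|\log_2(n/|B|)$ by [20]. Separating the sets in (1.2) at size $n/\sqrt{\log D}$ gives $\delta\le e^{-\sqrt{\log D}/8}+2/\log_2\log D$. Thus $\delta+1/(nI)\to0$.

## 5. Discussion

Theorem 1 separates the contributions of the two sources of data. The features, including the cost of learning their coefficients, contribute the single number $I$. The network contributes the cost of detaching sets of each size. The estimator that attains the resulting rate balances the two node by node, through the sizes of the reference sets and the thresholds applied to them.

The guarantee is uniform over all labelings with a given cut, and a correctly specified random graph model can permit smaller errors. We have not determined the exponent below the level $\log(nI)/(nI)$, or the smallest factor that could replace $\log(2+1/I)$. Other open directions are a growing number of communities, sparse mean differences, and adaptation under non-Gaussian noise.

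## Appendix

## A.1 Choice of tuning parameters

For Gaussian noise, $\Phi$ and $I$ can be chosen from the data. We split the features by adding noise, as in [21]. Let $\xi_i$ be independent standard Gaussian vectors, fix a small constant $\nu>0$, and put
$$
f_i'=\frac{f_i+\sqrt\nu\,\xi_i}{\sqrt{1+\nu}},\qquad f_i''=\frac{\sqrt\nu\,f_i-\xi_i}{\sqrt{1+\nu}}.
$$
These are independent, and both have standard Gaussian noise.

Let $\epsilon$ and $C_1$ be the constants of Theorem 1 for $\eta/2$, and let $I'$ range over the powers of $1+\nu$ in $[C_1/n,n]$. Let $a_{\min}$ be the smallest positive edge weight, or $1$ if there are no edges. Let $\Phi'$ range over $2^sa_{\min}/n^2$, $s=0,1,\dots$, up to the first value exceeding the total edge weight.

For each pair $(I',J)$, take the largest $\Phi'$ for which $(\Phi',I',J)$ is accepted, if there is one, and run the estimator on $f'$ with this triple. This gives $O(\log^2n)$ candidate labelings. Replace any candidate that has an empty class by a fixed labeling with $K$ nonempty classes. Finally, select the candidate $e$ that maximizes
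$$
R(e)=\sum_{k=1}^K\frac1{|\{i:e_i=k\}|}\sum_{i,i':\ e_i=e_{i'}=k}\langle f_i'',f_{i'}''\rangle .
$$
This is the $K$-means criterion. It is also the network criterion of [1] with $\alpha=1$, applied to the held-out similarities.

**Theorem 3 (Adaptation).** *Suppose the noise is standard Gaussian. For suitable $\nu$ and $C$ depending only on $K,\pi_0,\kappa,\eta$, the selected labeling satisfies (3.1) with an additional term $C\log\log n/(nI)$, simultaneously for all $\Phi>0$ and $I\in[C/n,n]$, on every network with $n\ge C$.*

## A.2 Proofs

Write $\Delta=\min\Delta_{kl}$. Constants in $O(\cdot)$ depend only on $K,\pi_0,\kappa$. The constant $C$ may also depend on $\eta$ and $\epsilon$, and may change from line to line. We take $\epsilon$ small, and then $n$ and $nI$ large. We have $\bar r\le J$, and every reference set has size at most $1+(\log(nI)+1)/I\le\epsilon n$.

The first lemma shows that (2.1) can fail only because of small sets with small boundary. Its proof uses the random partition of [22]. Using that partition to lose $\log m$ rather than $\log n$ follows [23].

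**Lemma 4.** *If an optimal solution of (2.1) leaves $un$ nodes unserved, then there are disjoint sets, each of size less than $m$, with total size $vn\ge un/2$ and total boundary at most $hvn$.*

*Proof.* Start with $Y=V$. While some $B\subseteq V$ has $|B|<m$ and $\partial B<\frac h2|B\cap Y|$, record $B\cap Y$ and remove it from $Y$. Let $vn$ be the number of nodes removed.

Consider an edge on the boundary of a recorded set. The first chosen $B$ that contains one of its endpoints contains only one, so the edge counts toward that $\partial B$. An edge is on the boundary of at most two recorded sets. Their total boundary is therefore at most $hvn$. At termination,
$$
\partial B\ge\tfrac h2|B\cap Y|\qquad\text{whenever }|B|<m. \tag{A.1}
$$

Fix a pseudometric $\rho$. Let $\rho_i$ be the distance from $i$ to its $m$th closest node, counting $i$ itself, so that $|\rho_i-\rho_{i'}|\le\rho(i,i')$. Order the nodes uniformly at random. For $t>0$, the *center* of $i$ is the first node in this order within distance $t$ of $i$, and $i$ is *light* if $\rho_i>2t$. Group the light nodes by center. A group containing $i$ lies within distance $2t$ of $i$, so it has fewer than $m$ nodes.

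Call a pair *separated* if exactly one of its nodes is light, or if both are light with different centers. Summing (A.1) over the groups gives
$$
\tfrac h2\,\big|\{i\in Y:\rho_i>2t\}\big|\le2\sum_{i<i'}A_{ii'}\mathbf 1(i,i'\text{ separated}). \tag{A.2}
$$

The set of $t$ for which exactly one of $i,i'$ is light has length at most $\rho(i,i')/2$. Suppose instead that both are light with different centers, and that the earlier center $w$ belongs to $i$. Then $\rho(i,w)\le t<\rho(i',w)$, which for given $w$ confines $t$ to an interval of length at most $\rho(i,i')$. Also, with ties broken in a fixed way, $w$ is the $s$th closest node to $i$ for some $s<m$. It must precede the $s-1$ closer nodes, which has probability $1/s$. Summing over $s$ and over the two endpoints,
$$
\int_0^\infty\mathbb P(i,i'\text{ separated})\,dt\le\big(\tfrac12+2H_m\big)\rho(i,i').
$$
Taking expectations in (A.2) and integrating over $t$ gives
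$$
\sum_{i\in Y}\rho_i\le\frac{20H_m}h\sum_{i<i'}A_{ii'}\rho(i,i').
$$

Take $y=\mathbf 1_Y$, and let each $i\in Y$ put weight $1/m$ on its $m$ closest nodes. This satisfies the last constraint of (2.1) for the given $\rho$. By the minimax theorem, applied to the polytope of matrices $W$ with $y=\mathbf 1_Y$ and the polytope of pseudometrics bounded by one, a single $W$ satisfies it for all $\rho$. Hence an optimal solution has $\sum_i(1-y_i)\le vn$, and so $u\le2v$. ∎

**Lemma 5.** *If $\delta(\Phi,I)\le2^{-J}$, then $(\Phi,I,J)$ is accepted.*

*Proof.* Fix $j$ and $r<\bar r$, and apply Lemma 4 at $(m_{r+1},h_j)$. We may assume $v>0$. The resulting sets satisfy $I|B|\le x:=x_r+1$, and their total boundary is at most $2^{J-j}v\Phi$. The common value $q=\min(1,2^{j-J}/v)$ is therefore feasible in (1.2), so $v\,\psi(q,x)\le2^{-J}$.

If $q=1$, then $\log(2^Jv)\le x\le b_j(x)^2$. Otherwise let $t$ attain the minimum defining $\psi(q,x)$, and put $a=\sqrt{j\log2}$. Then
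$$
(1-t)\log(2^Jv)+ta^2\le4t(1-t)x .
$$
This forces $t<1$, and
$$
\log(2^Jv)\le4tx-\frac{ta^2}{1-t}\le(2\sqrt x-a)_+^2\le b_j(x)^2 .
$$
The middle inequality is immediate if $a\ge2\sqrt x$, and otherwise follows from $4x(1-t)+a^2/(1-t)\ge4a\sqrt x$. Finally, $u_{j,r+1}\le2v$, and $b_j^2$ has Lipschitz constant $4$. This gives (2.2). ∎

In Lemmas 6–8, the triple $(\Phi,I,J)$ is accepted and the truth lies in $\Theta(\Phi,I)$. Let $\iota(i,N)$ be the fraction of nodes in $N$ whose label differs from $c_i$. Taking $\rho(i,i')=\mathbf 1(c_i\ne c_{i'})$ in (2.1) gives, for all $j$ and $r$,
$$
\mathbb E\sum_{i\text{ served}}\iota(i,N_{ijr})\le L\,2^{j-J}n,\qquad L:=40H_{m_{\bar r}}\le CJ\log(2+1/I). \tag{A.3}
$$

**Lemma 6.** *There are at most $2\epsilon nI$ blocks. If $J\ge C$, then except with probability $CJL2^{-J}$, some labeling that is constant on blocks differs from $c$ on at most $5\epsilon n$ nodes.*

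*Proof.* The count is immediate, and so is the case $I\ge1/\epsilon$. Suppose $I<1/\epsilon$. For $J$ large we have $Im_{r_0}\ge\epsilon^{-2}$, and (2.2) gives $u_{1r_0}\le C2^{-J}\le\epsilon$. A reference set misses all landmarks with probability at most $e^{-\epsilon Im_{r_0}}\le\epsilon$. Each repetition thus leaves over more than $4\epsilon n$ nodes with probability at most $1/2$, conditionally on the reference sets. All $J$ repetitions do so with probability at most $2^{-J}$.

Give each landmark's block the true label of that landmark. By symmetry, the landmark picked by $i$ is uniform on $N_{i1r_0}$. By (A.3), the expected number of nodes that pick a landmark with a different label, summed over all repetitions, is at most $2JL2^{-J}n$. Markov's inequality at level $\epsilon n$ completes the proof. ∎

**Lemma 7.** *Fix blocks with the properties in Lemma 6, and a set $N$ with $|N|\le\epsilon n$. There is an event, determined by the features outside $N$ and of probability at least $1-Ce^{-\epsilon nI}$, on which the following statements hold after renumbering the fitted classes.*

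*(i) The fitted labels differ from $c$ on $O(\epsilon)n$ nodes.*

*(ii) Suppose $N\neq\emptyset$ and all but at most a fraction $\epsilon$ of $N$ lies in community $k$. Then, conditionally on the features outside $N$, for $l\ne k$ and $t\ge0$,*
$$
\mathbb P\big\{T_{kl}(N)\le(1-\gamma)\sqrt{I|N|}-t\big\}\le e^{-t^2},\qquad\gamma=O(\sqrt\epsilon).
$$

*Proof.* Adding a common vector to all features changes neither $S$ nor $T_{kl}$. We may therefore assume $\sum_{i\in U}\mu_{c_i}=0$, so that $\|\mu_k\|\le\kappa\Delta$. Let $\Gamma$ and $Z$ have rows $\mu_{c_i}$ and $z_i$ for $i\in U$, and put $M=\Gamma\Gamma^\top$. Let $y=6\epsilon nI$. Since $I\le\min(\Delta^2,n\Delta^4/p)$,
$$
\sqrt{py}+y+\Delta\sqrt{ny}=O(\sqrt\epsilon)\,n\Delta^2 . \tag{A.4}
$$

We first bound the noise along a fixed unit vector $a$. Any vector $\xi$ satisfying the bound in Condition 1, such as $Z^\top a$, has $\mathbb Ee^{s\|\xi\|^2}\le(1-2s)^{-p/2}$ for $0\le s<1/2$. This follows by averaging that bound over a Gaussian $t$, as in [24]. Hence
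$$
\|Z^\top a\|^2\le p+O(\sqrt{py}+y) \tag{A.5}
$$
except with probability $e^{-y}$.

Next let $Q=\sum_{i\ne i'}a_ia_{i'}\langle z_i,z_{i'}\rangle$. This is the average, over all subsets $D\subseteq U$, of $4\langle\sum_{i\in D}a_iz_i,\sum_{i\notin D}a_iz_i\rangle$. The two sums are independent, so Jensen's inequality gives $\mathbb Ee^{\lambda Q}\le(1-16\lambda^2)^{-p/2}$ for $|\lambda|<1/4$. Thus $|Q|=O(\sqrt{py}+y)$ except with probability $2e^{-y}$. The remainder $a^\top(G-M)a-Q$ is the sum of a constant of size $O(\Delta^2)$ and a linear form in the $z_i$ with sub-Gaussian variance $O(n\Delta^2)$.

The unit sphere in the range of $P$ has a $1/4$-net with at most $9^{2\epsilon nI}$ points. A union bound and (A.4) give, except with probability $Ce^{-\epsilon nI}$,
$$
\|P(G-M)P\|=O(\sqrt\epsilon)\,n\Delta^2 . \tag{A.6}
$$
Since $P\mathbf 1=\mathbf 1$ and $M\mathbf 1=0$, this implies $\|Pg\|=O(\sqrt{\epsilon n}\,\Delta^2)$. Also $\|P\operatorname{diag}(g)P\|\le\|Pg\|$, so (A.6) holds with $S$ in place of $G$.

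Let $M'$ be formed from the same means and the block-constant labeling in Lemma 6. Then $PM'P=M'$, and so $\|PMP-M\|_F\le\|M-M'\|_F=O(\sqrt\epsilon)n\Delta^2$. As $M$ has rank at most $K$,
$$
\|\hat M-M\|_F\le2\sqrt{2K}\,\|PSP-M\|=O(\sqrt\epsilon)\,n\Delta^2 .
$$

The rest of (i) is the usual argument for spectral clustering [25]. Let $\bar M$ replace each row of $\hat M$ by its center. Choosing centers among the rows at most doubles the optimal $K$-means cost, so $\|\bar M-M\|_F^2=O(\epsilon)n^2\Delta^4$. Rows of $M$ from different communities are at squared distance at least $(\pi_0-\epsilon)n\Delta^4/4$. Hence all but $O(\epsilon)n$ rows of $\bar M$ are within a third of this separation of the corresponding rows of $M$. Such rows from different communities have different centers, and there are only $K$ centers. This proves (i).

For (ii), let $a_k=\mathbf 1_{\mathcal E_k}/|\mathcal E_k|$. The fitted classes are unions of blocks, so each of $a_k$ and $a_k-a_l$ has at most $3^{2\epsilon nI}$ possible values. By another union bound, we may assume (A.5) for all the normalized vectors $a_k-a_l$. We may likewise assume $\langle\mu_l,Z^\top a_k\rangle=O(\Delta\sqrt y\,\|a_k\|)$ for all $k,l$. By (i), $\Gamma^\top a_k$ is a convex combination of the means within $O(\epsilon)\Delta$ of $\mu_k$, and $|\mathcal E_k|=(1+O(\epsilon))n_k$. Combining these facts with (A.4) and (A.6),
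$$
\begin{gathered}
\langle\beta_k,\mu_l\rangle=\langle\mu_k,\mu_l\rangle+O(\sqrt\epsilon)\Delta^2,\qquad s_k=\|\mu_k\|^2+O(\sqrt\epsilon)\Delta^2,\\
\|\beta_k-\beta_l\|^2\le(1+O(\sqrt\epsilon))\,(\Delta_{kl}^2+p/n_k+p/n_l).
\end{gathered}
$$
The conditional mean of $\langle\beta_k-\beta_l,\bar f_N\rangle-(s_k-s_l)/2$ is therefore $(1+O(\sqrt\epsilon))\Delta_{kl}^2/2$. Hence the conditional mean of $T_{kl}(N)$ is at least $(1-\gamma)\sqrt{I|N|}$. Its conditional sub-Gaussian variance is $1/2$, which gives (ii). ∎

**Lemma 8.** *The estimator run with any accepted triple $(\Phi,I,J)$ satisfies*
$$
\mathbb E\,d(\hat c,c)\le C\log(2+1/I)\,2^{-(1-\eta)J}.
$$

*Proof.* We may assume $J\ge C$. Condition on the reference sets and on blocks with the properties in Lemma 6, and fix a node $i$. On the events of Lemma 7 for $\emptyset,N_{i1},\dots,N_{iJ}$, part (i) shows that the alignment in Section 2.2 is correct. We may therefore bound error probabilities using the numbering in Lemma 7.

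Suppose $\iota(i,N_{ij})\le\epsilon$, and write $x=x_{r(i,j)}$ and $b_{ij}=b_j(x)$. Since $x\le\min(I|N_{ij}|,\Lambda)$, part (ii) gives, for $l\ne c_i$ and $0\le t\le2\sqrt\Lambda$,
$$
\mathbb P\{T_{c_il}(N_{ij})\le\sqrt x-t\}\le e^{-(t-\gamma\sqrt\Lambda)_+^2}\le e^{4\gamma\Lambda-t^2}.
$$
Taking $t=b_{ij}$ shows that a wrong label satisfies (2.3) with probability at most $Ke^{4\gamma\Lambda}e^{-b_{ij}^2}$. Taking $t=\min(\sqrt x,\sqrt{j\log2})$ shows that the true label fails (2.3) with probability at most $Ke^{4\gamma\Lambda}(2^{-j}+e^{-b_{ij}^2})$.

Let $j(i)\in\{0,\dots,J\}$ be the largest index such that $\iota(i,N_{ij})\le\epsilon$ for all $j\le j(i)$. If $j(i)\ge1$ and $i$ is misclassified, then either a wrong label satisfies (2.3) at some level $j\le j(i)$, or the true label fails it at level $j(i)$. Thus $i$ is misclassified with probability at most
$$
CJe^{-\epsilon nI}+Ke^{4\gamma\Lambda}\Big(2^{-j(i)}+2\sum_{j=1}^Je^{-b_{ij}^2}\Big). \tag{A.7}
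$$
This bound is trivially valid also when $j(i)=0$.

We now average (A.7) over the nodes. Since $2^{-j(i)}\le2^{-J}+\sum_j2^{1-j}\iota(i,N_{ij})/\epsilon$, summing (A.3) over $j$ and $r$ gives
$$
\frac1n\,\mathbb E\sum_i2^{-j(i)}\le CJ^2L\,2^{-J}.
$$
A node with $r(i,j)=r<\bar r$ is unserved at $(m_{r+1},h_j)$. Hence, by (2.2),
$$
\frac1n\sum_ie^{-b_{ij}^2}\le\sum_{r<\bar r}u_{j,r+1}\,e^{-b_j(x_r)^2}+e^{-\Lambda}\le CJ2^{-J}.
$$
Also $e^{-\epsilon nI}\le C/(nI)\le C2^{-J}$. Adding the failure probability in Lemma 6, the risk is at most $CJ^3\log(2+1/I)\,2^{-(1-4\gamma)J}$. It remains to choose $\epsilon$ so that $4\gamma\le\eta/2$. ∎

*Proof of Theorem 1(a).* By Lemma 5, the largest accepted $J$ satisfies $2^{-J}\le2\max\{\delta(\Phi,I),1/(nI)\}$. Apply Lemma 8. ∎

The lower bound uses the exponential tilting argument of [26] in the following form.

**Lemma 9.** *Let $\mathsf P,\mathsf Q$ be positive densities, and suppose $\chi(t)=\log\int\mathsf Q^t\mathsf P^{1-t}$ is twice differentiable on $[0,1]$ with $\chi''\le8x$. If $\mathsf Q$ has prior probability $q\le1/2$, every test has Bayes error at least $\frac12\psi(q,x)e^{-\sqrt{8x}}$.*

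*Proof.* Assume $q>0$. Put $Y=\log(q\mathsf Q/\mathsf P)$ and $\varphi(t)=t\log q+\chi(t)$. Let $t$ minimize $\varphi$ on $[0,1]$, and let $\mathbb E_t$ denote expectation under the density $e^{tY-\varphi(t)}\mathsf P$. Twice the Bayes error is at least
$$
\int\min(q\mathsf Q,\mathsf P)=e^{\varphi(t)}\,\mathbb E_t\exp\min\{(1-t)Y,-tY\}.
$$
Since $\mathbb E_tY=\varphi'(t)$, optimality of $t$ gives $(1-t)\mathbb E_tY\ge0$ and $-t\,\mathbb E_tY\ge0$. The minimum in the exponent is therefore at least $-|Y-\mathbb E_tY|$. The tilted variance of $Y$ is $\chi''(t)$, so by Jensen's inequality the expectation is at least $e^{-\sqrt{8x}}$. Finally, $\chi(0)=\chi(1)=0$ and $\chi''\le8x$ imply $\chi(t)\ge-4t(1-t)x$. Hence $e^{\varphi(t)}\ge\psi(q,x)$. ∎

*Proof of Theorem 1(b).* Define $\nu$ by $(1+\nu)^3=1+\eta$, and take $\epsilon$ small relative to $\nu$. Let $c^0$ be the labeling in the statement, with community sizes $n_k^0$, and write $\delta=\delta(\Phi,I)$.

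*The prior on labels.* Take an optimal family in (1.2). Discard the sets with $I|B|>\log(nI)$, which contribute at most $1/I$ to $n\delta$. Then discard those with $\partial B>\Phi/4$. Their $q_B$ sum to at most $4$, so they contribute at most $4\log(nI)/I$. At least $n\delta/2$ remains.

For each remaining $B$, let $B'$ be its largest intersection with a community of $c^0$. Keep only the sets whose $B'$ lies in the community that contributes most, say community 1. Then
$$
\frac1n\sum_B|B'|\,\psi(q_B,I|B'|)\ge\frac{\delta}{2K^2}. \tag{A.8}
$$
Move each $B'$ to community 2 independently with probability $\epsilon q_B/8$. Edges between $B'$ and $B\setminus B'$ are already cut, so the cut grows by at most the sum of $\partial B$ over the moved sets. Condition on the event that this sum is at most $\Phi/2$ and that at most $\epsilon n$ nodes move. Every resulting labeling has cut at most $\Phi$ and satisfies Condition 2.

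Fix $B$. By Markov's inequality, with probability at least $1/2$ the other moves use at most half of each of these two allowances. Both choices for $B'$ are then permitted, because $\partial B\le\Phi/4$ and $|B'|\le\epsilon n/2$. Thus, under the conditioned prior, this event still has probability at least $1/2$. Given any configuration of the other moves in it, $B'$ moves with probability exactly $\epsilon q_B/8$.

*The prior on means.* Put $\zeta=p/n_1^0+p/n_2^0$ and $a=n_2^0/(n_1^0+n_2^0)$. Define $D>0$ by $D^4=8(1+\nu)I(D^2+\zeta)$. Let
$$
\mu_1=av,\qquad\mu_2=(a-1)v,\qquad\mu_k=(kD/\pi_0,0,\dots,0)\quad(k\ge3).
$$
If $\zeta\le\nu D^2$, let $v$ be a fixed vector of norm $D$. Otherwise draw $v\sim N(0,\sigma^2\mathrm{Id})$, with $\sigma^2=D^2/p$, independently of the labels. In the second case $p\ge\pi_0n\zeta\ge8\nu\pi_0nI$. Hence $\|v\|^2/D^2\in[1-\epsilon,1+\epsilon]$ except with probability $2e^{-nI/C}$.

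When this holds, the term of (1.1) for the pair $(1,2)$ is at least $I$. Every other pair has $\Delta_{kl}\ge D/\pi_0$ and $p/n_k+p/n_l\le\zeta/\pi_0$, so its term is also at least $I$. All distances lie in $[D/2,\,2KD/\pi_0]$, so Condition 3 holds. With standard Gaussian noise, the parameters belong to $\Theta(\Phi,I)$.

*The test for one set.* Fix the other moves as above, and put $m=|B'|$. Let $\mathsf P$ and $\mathsf Q$ be the laws of the features when $B'$ stays and when it moves, with $v$ integrated out. We claim that
$$
\chi''\le8(1+\nu)^2Im. \tag{A.9}
$$
When $v$ is fixed, $\chi''=mD^2$, and (A.9) follows from $\zeta\le\nu D^2$.

When $v$ is random, subtract the known means $\mu_k$, $k\ge3$. Let $u\in\mathbb R^n$ equal $a$ on community 1, $a-1$ on community 2 and zero elsewhere, with $B'$ unmoved, and let $w=\mathbf 1_{B'}$. The $p$ feature columns are independent centered Gaussian vectors. Their covariance is $\Sigma=\mathrm{Id}+\sigma^2uu^\top$ under $\mathsf P$, and $\Sigma'=\mathrm{Id}+\sigma^2(u-w)(u-w)^\top$ under $\mathsf Q$. If $\lambda_s$ are the eigenvalues of $\Xi=\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}$, diagonalization gives
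$$
\chi''(t)=\frac p2\sum_s\frac{\lambda_s^2}{(1+(1-t)\lambda_s)^2}.
$$
Put $\tilde u=\Sigma^{-1/2}u$ and $\tilde w=\Sigma^{-1/2}w$, so that $\Xi=\sigma^2(\tilde w\tilde w^\top-\tilde u\tilde w^\top-\tilde w\tilde u^\top)$. Since $\|\tilde w\|^2\le m$ and $|\langle\tilde u,\tilde w\rangle|\le m$, we have
$$
\|\Xi\|_F\le\sigma^2\big(\sqrt{2m}\,\|\tilde u\|+3m\big),\qquad \|\tilde u\|^2=\frac{\|u\|^2}{1+\sigma^2\|u\|^2}=(1+O(\epsilon))\frac p{D^2+\zeta}.
$$
Here $p/(D^2+\zeta)\ge\nu\pi_0n/2$ and $m\le\epsilon n$. Consequently
$$
\tfrac p2\|\Xi\|_F^2\le\big(1+O(\sqrt{\epsilon/\nu})\big)\,8(1+\nu)Im .
$$
The lower bound on $p$ now gives $\|\Xi\|_F^2=O(\epsilon/\nu)$, and (A.9) follows for small $\epsilon$.

*Conclusion.* Apply Lemma 9 with $x=(1+\nu)^2Im$. We have $\sqrt{8x}\le\nu x+2/\nu$, so (4.1) gives $e^{-\sqrt{8x}}\ge e^{-2/\nu}\psi(q,x)^\nu$. By (4.1) and concavity in $q$, any estimator mislabels each node of $B'$ with probability at least $\psi(q_B,I|B'|)^{1+\eta}/C$. By (A.8) and Jensen's inequality, its expected fraction of wrong labels is at least $\delta^{1+\eta}/C$.

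To allow for permutations, renumber the estimated classes to agree as well as possible with $c^0$. If $d(e,c)\le\pi_0/2$, this numbering is also optimal for $c$. So in all cases the fraction of wrong labels is at most $2d(e,c)/\pi_0$. Finally, subtract the prior probability $2e^{-nI/C}$ of leaving $\Theta(\Phi,I)$. This is negligible for large $nI$, because $\delta\ge1/(nI)$. ∎

*Proof of Corollary 2.* The components counted by $F_m(\Phi)$ have total boundary at most $2\Phi$. Taking $q_B=1/2$ gives $\delta\ge e^{-Im}F_m(\Phi)/(2n)$.

Conversely, sets larger than $m$ contribute at most $e^{-Im}$ to (1.2). For the others, use $\psi(q,x)\le q$. The maximum of $\sum q_B|B|$ under the constraint in (1.2) is attained with at most one fractional $q_B$, so it is at most $F_m(\Phi)+m$. Hence $\delta\le e^{-Im}+(F_m(\Phi)+m)/n$. Thus $\delta\to0$ exactly when $F_m(\Phi)=o(n)$ for every $m$, and Theorem 1 applies. ∎

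*Proof of Theorem 3.* We first show that one candidate is good. The information in $f'$ is at least $I/(1+\nu)^2$, so choose a grid point $I'\in[I/(1+\nu)^3,\,I/(1+\nu)^2]$. Let $\Phi'$ be the smallest grid value that is at least $\operatorname{cut}(c)$. Either $\Phi'\le2\Phi$, or $\Phi'=a_{\min}/n^2$, in which case every set with positive boundary has $q_B\le n^{-2}$. By concavity, (4.1) and Jensen's inequality,
$$
\delta(\Phi',I')\le2\,\delta(\Phi,I)^{1/(1+\nu)^3}+n^{-2}.
$$
Let $J$ be the largest value for which $(\Phi',I',J)$ is accepted. The candidate for $(I',J)$ uses a budget of at least $\operatorname{cut}(c)$. By Lemmas 5 and 8 with $\eta/2$, it satisfies (3.1) if $\nu$ is small enough. A candidate with an empty class has loss at least $\pi_0$, so replacing it changes only the constant.

We now analyze the selection, conditionally on the candidates. Let $\Gamma$, $Z$ and $\Delta$ refer to $f''$ on all $n$ nodes. The information in $f''$ is at least $I/C$, so $1+p/(n\Delta^2)\le C\Delta^2/I$. Let $P_e$ project onto vectors that are constant on the classes of $e$, and put $\ell=n\,d(e,c)$. Then
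$$
R(c)-R(e)=\|(\mathrm{Id}-P_e)\Gamma\|_F^2+2\langle(\mathrm{Id}-P_e)\Gamma,Z\rangle+\langle P_c-P_e,ZZ^\top\rangle .
$$

The first term is at most $\kappa^2\Delta^2\ell$. It is at least $\Delta^2/2$ times the number of nodes outside the most frequent community of their class. That number is at least $\ell$ if these communities are distinct, and at least $\pi_0n$ otherwise. Hence the first term is at least $\pi_0\Delta^2\ell/2$.

The matrix $P_c-P_e$ has trace zero and operator norm at most one, and
$$
\|P_c-P_e\|_F^2=2\|(\mathrm{Id}-P_e)P_c\|_F^2\le4\ell/(\pi_0n).
$$
By the Gaussian and chi-squared tail bounds, except with probability $4e^{-y}$ the last two terms have total absolute value at most
$$
C\big(\Delta\sqrt{\ell y}+\sqrt{p\ell y/n}+y\big)\le\frac{\pi_0\Delta^2\ell}4+\frac{C\Delta^2y}I .
$$
Apply this to all $O(\log^2n)$ candidates. Outside an event of probability $Ce^{-y}\log^2n$, the selected candidate has loss at most $C\min_ed(e,c)+Cy/(nI)$. Integrating over $y$ completes the proof. ∎

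## References

[1] Zhang Y, Levina E, Zhu J (2016) Community detection in networks with node features. *Electron. J. Stat.* 10. arXiv:1509.01173.

[2] Zhang AY, Zhou HH (2016) Minimax rates of community detection in stochastic block models. *Ann. Statist.* 44.

[3] Deshpande Y, Montanari A, Mossel E, Sen S (2018) Contextual stochastic block models. arXiv:1807.09596.

[4] Lu C, Sen S (2020) Contextual stochastic block model: sharp thresholds and contiguity. arXiv:2011.09841.

[5] Abbe E, Fan J, Wang K (2022) An $\ell_p$ theory of PCA and spectral clustering. *Ann. Statist.* 50.

[6] Braun G, Tyagi H, Biernacki C (2021) An iterative clustering algorithm for the contextual stochastic block model with optimality guarantees. arXiv:2112.10467.

[7] Giraud C, Verzelen N (2018) Partial recovery bounds for clustering with the relaxed $K$-means. *Math. Stat. Learn.* 1.

[8] Ndaoud M (2022) Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Statist.* 50.

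[9] Chen X, Yang Y (2021) Cutoff for exact recovery of Gaussian mixture models. *IEEE Trans. Inform. Theory* 67.

[10] Fan Z, Guan L (2018) Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs. *Ann. Statist.* 46.

[11] Yu Y, Madrid Padilla OH, Rinaldo A (2021) Optimal partition recovery in general graphs. arXiv:2110.10989.

[12] Fichtenberger H, Kapralov M, Kochetkova E, Lattanzi S, Mazzali D, Wrzos-Kaminska W (2025) Spectral clustering with side information. arXiv:2511.17326.

[13] Shahriari-Mehr F, Aliakbari J, Graell i Amat A, Panahi A (2025) When graph structure provably helps classification: non-asymptotic recovery guarantees. arXiv:2508.20231.

[14] Butucea C, Ndaoud M, Stepanova NA, Tsybakov AB (2018) Variable selection with Hamming loss. *Ann. Statist.* 46.

[15] Even G, Naor J, Rao S, Schieber B (1999) Fast approximate graph partitioning algorithms. *SIAM J. Comput.* 28.

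[16] Székely GJ, Rizzo ML (2014) Partial distance correlation with methods for dissimilarities. *Ann. Statist.* 42.

[17] Gao C, Ma Z, Zhang AY, Zhou HH (2017) Achieving optimal misclassification proportion in stochastic block models. *J. Mach. Learn. Res.* 18.

[18] Balsubramani A, Dasgupta S, Freund Y, Moran S (2019) An adaptive nearest neighbor rule for classification. *Adv. NeurIPS* 32.

[19] Bollobás B, Leader I (1991) Edge-isoperimetric inequalities in the grid. *Combinatorica* 11.

[20] Harper LH (1964) Optimal assignments of numbers to vertices. *J. Soc. Indust. Appl. Math.* 12.

[21] Leiner J, Duan B, Wasserman L, Ramdas A (2021) Data fission: splitting a single data point. arXiv:2112.11079.

[22] Calinescu G, Karloff H, Rabani Y (2005) Approximation algorithms for the 0-extension problem. *SIAM J. Comput.* 34.

[23] Lee E (2019) Partitioning a graph into small pieces with applications to path transversal. *Math. Program.* 177.

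[24] Hsu D, Kakade SM, Zhang T (2012) A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* 17.

[25] Lei J, Rinaldo A (2015) Consistency of spectral clustering in stochastic block models. *Ann. Statist.* 43.

[26] Shannon CE, Gallager RG, Berlekamp ER (1967) Lower bounds to error probability for coding on discrete memoryless channels I. *Inform. Control* 10.
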